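# Landscape analysis of the subspace power method up to nearly full rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Subspace Power Method (SPM) searches for the components $a_1,\dots,a_K\in\mathbb R^D$ of a symmetric tensor of order $2n$ by maximizing the squared projection of $x^{\otimes n}$ onto the span of the $a_i^{\otimes n}$. This span lies in a space of dimension $N=\binom{D+n-1}{n}$. For random components, Kileel, Klock and Pereira excluded spurious second-order critical points above a level of order $K\log^n(K)/D^n$, provided that this level tends to zero. We prove such a guarantee for every $n\ge2$ and all ranks $K\le N-CD$. It fails for $K\ge N-D+2$. Our level is $O(K/N)$ at all ranks, and over most of the range it is asymptotic to $K/N$, the average value of the objective. Under noise, we reduce the recovery error from the square root of the perturbation to a linear function of it. Examples show that the dependence on the noise has the optimal order.

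## 1 Introduction

Estimation from higher-order moments often leads to a symmetric tensor of the form
$$T=\sum_{i=1}^K\lambda_i a_i^{\otimes 2n},\qquad a_i\in\mathbb S^{D-1},\ \lambda_i\neq0,$$
whose components $a_i$ are to be found. The classical power method maximizes $\langle T,x^{\otimes 2n}\rangle$ over the sphere. Its maximizers generally differ from the components. The Subspace Power Method of Kileel and Pereira [2] avoids this bias by solving
$$\max_{x\in\mathbb S^{D-1}}F_{\mathcal A}(x),\qquad F_{\mathcal A}(x):=\|P_{\mathcal A}(x^{\otimes n})\|^2,\qquad \mathcal A:=\operatorname{Span}\{a_1^{\otimes n},\dots,a_K^{\otimes n}\}.\tag{SPM-P}$$
Put $N=\binom{D+n-1}{n}$. For generic components and $K\le N-D$, the global maximizers are exactly the $\pm a_i$ [2, Prop. 3.2]. This paper concerns the local maximizers over nearly the same range of ranks.

**Prior theory.** The closest result is due to Kileel, Klock and Pereira [1, Thm. 16]. They assume $\varepsilon_K:=K\log^n(K)/D^n\to0$ and allow $\mathcal A$ to be perturbed by a small amount $\Delta$. They show that exactly $2K$ second-order critical points have value at least $C\varepsilon_K+5\Delta$, each within $\sqrt{2\Delta/n}$ of some $\pm a_i$. They verify their hypotheses for uniformly random components when $n=2$. For $n>2$, they conjecture the required bound on the Grammian $(\langle a_i,a_j\rangle^n)_{ij}$.

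Kogan, Nandy and Huang [4, Cor. 1.3] later bounded this Grammian for components with independent entries, at ranks $(1-\epsilon)D^n/n!$. Such a bound leaves the restriction $\varepsilon_K\to0$ in place. SPM has also been extended to partially symmetric tensors [5]. We know of no landscape guarantee for SPM-P at ranks proportional to $N$.

For the classical objective of order four, Ge and Ma [3] excluded spurious local maximizers above a level slightly exceeding the mean, for $CD\log^2D\le K\le D^2/\operatorname{polylog}D$. Jha, Mazzali and Xu [6] use the fact that this objective, after centering, remains informative at higher ranks. Algebraic methods recover generic components at ranks up to a constant fraction of $N$ [8], but give no information about the landscape.

**Main contributions.** Theorem 6 holds unconditionally for uniformly random components and every $n\ge2$. With $\kappa=K/N$ and $\theta=1-\kappa$, it compares with [1] as follows.

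| | [1, Thm. 16] | Theorem 6 |
|---|---|---|
| Rank | $K\log^nK=o(D^n)$ | $K\le N-CD$ |
| Noiseless level | $C\kappa\log^nK$ | $C\kappa$ at all ranks; $\kappa+o(\kappa\theta)$ if $K\gg D^{n-1}\log^{n+1}D$ and $N-K\gg D$ |
| Noise term in the level | $5\Delta$ | $C(\sqrt{\kappa\theta}\,\Delta+\Delta^2)$ |
| Squared error | $2\Delta/n$ | $2\Delta^2/(n\theta)$ |

The main new ingredient is Theorem 4. It shows that $F_{\mathcal A}$ is uniformly close to an explicit affine function of $\sum_i\langle a_i,x\rangle^{2n}$, even when $\mathcal A$ has codimension $CD$. Proposition 8 shows that the codimension and the dependence on the noise are optimal up to constants.

## 2 Notation

**Tensors.** Fix $n\ge2$. Let $\mathcal S$ be the space of symmetric tensors of order $n$ on $\mathbb R^D$, with the Frobenius inner product. Its dimension satisfies $D^2/2\le N\le D^n$. We write $y_1\cdots y_n$ for the symmetrized tensor product, so that $x^n=x^{\otimes n}$. On $\mathcal S$, put $P=P_{\mathcal A}$ and $Q=\mathrm{Id}-P$.

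**Vectors and matrices.** Unmarked norms are Euclidean or spectral. For $I\subseteq[K]$, the matrix $A_I$ has columns $a_i$, $i\in I$. For $T\in\mathcal S$, put $T_I=(\langle T,a_i^n\rangle)_{i\in I}$.

**Other.** Positive constants $c,C$ may change from line to line. They depend only on $n$ unless stated otherwise. We use
$$\kappa=\frac KN,\quad \theta=1-\kappa,\quad M=N-K,\quad L=\log^{n+1}D,\quad \eta=\min\left\{\kappa,\ \sqrt{\frac{\kappa D}{M}}+\sqrt{\frac{\kappa L}{D}}\right\}.$$

## 3 The SPM objective with noise

**SPM algorithm.** If the $a_i^n$ are linearly independent, then $\mathcal A$ is the column space of the square flattening of $T$. From a noisy tensor, SPM computes a subspace $\hat{\mathcal A}\subseteq\mathcal S$ with projector $\hat P$. It then applies projected gradient ascent to
$$\max_{x\in\mathbb S^{D-1}}F_{\hat{\mathcal A}}(x).\tag{nSPM-P}$$
We measure noise by $\Delta=\|\hat P-P\|$, which [1, Lem. 1] bounds in terms of the error in the tensor.

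**Preparatory material.** A point is *second-order critical* if the Riemannian gradient vanishes there and the Riemannian Hessian is negative semidefinite. Let $\beta$ be a symmetric bilinear form on $\mathcal S$, and let $f(x)=\beta(x^n,x^n)$. For orthonormal $x,z$, differentiation along $x\cos s+z\sin s$ gives
$$\tfrac1{2n}\langle\nabla_{\mathbb S}f(x),z\rangle=\beta(x^n,x^{n-1}z),\tag{1}$$
$$\tfrac1{2n}z^\top\nabla^2_{\mathbb S}f(x)z=n\beta(x^{n-1}z,x^{n-1}z)+(n-1)\beta(x^n,x^{n-2}z^2)-f(x).\tag{2}$$

Noise is handled through the following elementary bound.

**Lemma 1 (Perturbation of the projector).** *For $T,T'\in\mathcal S$,*
$$|\langle T,(\hat P-P)T'\rangle|\le\Delta\big(\|PT\|\|QT'\|+\|QT\|\|PT'\|\big)+\Delta^2\|T\|\|T'\|.$$
*In particular, $F_{\hat{\mathcal A}}(a_i)\ge1-\Delta^2$.*

## 4 Main results

Section 4.1 gives a deterministic criterion. Section 4.2 verifies it for random components, and Section 4.3 discusses sharpness.

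### 4.1 A guarantee under deterministic localization conditions

The criterion asks that, near any point, $P$ behave like $\kappa\,\mathrm{Id}$ plus a contribution from some nearly orthonormal components. Write $\mathcal C(x,I)=\operatorname{conv}\{\pm x,\ \pm a_i: i\in I\}$.

**Definition 2.** Let $K<N$. Unit vectors $a_1,\dots,a_K$ are *$(\delta,\varepsilon)$-localized* if $|\langle a_i,a_j\rangle|\le\frac12$ for $i\ne j$ and the following holds. For every $x\in\mathbb S^{D-1}$ and $i_0\in[K]$, there are a set $I\ni i_0$ and a symmetric matrix $B\in\mathbb R^{I\times I}$ such that:

- **B1.** $\|A_I\|^2\le1+\delta$ and $\|B-\mathrm{Id}\|\le\delta$.
- **B2.** For all $y,z\in\mathcal C(x,I)$,
$$\big|\langle y^n,Pz^n\rangle-\kappa\langle y,z\rangle^n-\theta\langle (y^n)_I,B(z^n)_I\rangle\big|\le\theta\varepsilon.$$

**Theorem 3 (Deterministic result).** *There are $\delta_0,c,C>0$, depending only on $n$, with the following property. Suppose the components are $(\delta_0,\varepsilon)$-localized with $0<\varepsilon\le c$, and that $\Delta\le c\sqrt\theta$. Then exactly $2K$ second-order critical points of nSPM-P satisfy*
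$$F_{\hat{\mathcal A}}(x)\ge\kappa+C\big(\theta\varepsilon+\sqrt{\kappa\theta}\,\Delta+\Delta^2\big).$$
*They are strict local maximizers and can be labeled $\pm x_1,\dots,\pm x_K$ so that $\|x_i-a_i\|^2\le2\Delta^2/(n\theta)$.*

### 4.2 Average case analysis up to nearly full rank

From now on, $a,a_1,\dots,a_K$ are independent and uniform on $\mathbb S^{D-1}$. Define
$$h(x,y)=\sum_{i=1}^K\Big(\langle a_i,x\rangle^n\langle a_i,y\rangle^n-\mathbb E\,\langle a,x\rangle^n\langle a,y\rangle^n\Big).$$
Thus $h(x,x)$ is the centered objective of the classical power method with unit weights.

**Theorem 4 (Uniform comparison).** *Let $D$ be large, $\kappa\ge L/D$ and $M\ge CD$. With probability at least $1-D^{-1}$,*
$$\sup_{x,y\in\mathbb S^{D-1}}\big|\langle x^n,Py^n\rangle-\kappa\langle x,y\rangle^n-\theta h(x,y)\big|\le C\theta\eta.$$

In particular, $F_{\mathcal A}(x)=\kappa+\theta h(x,x)+O(\theta\eta)$. This is a random counterpart of the identity for equiangular systems in [1, Lem. 5]. Anisotropic local laws such as [7] control related bilinear forms in fixed directions. Here we need all rank-one directions at once, with an error proportional to $\theta$.

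**Proposition 5 (Random ensembles are localized).** *For each $\delta\in(0,1)$ there are $C,D_0$, depending only on $n$ and $\delta$, such that the following holds. If $D\ge D_0$ and $1\le K\le N-CD$, then the components are $(\delta,C\eta)$-localized with probability at least $1-D^{-1/3}$.*

Together with Theorem 3, this gives our main theorem.

**Theorem 6 (Main result).** *For each $n\ge2$ there are $c,C_0,C_1,D_0>0$ with the following property. Let $D\ge D_0$ and*
$$1\le K\le\binom{D+n-1}{n}-C_0D.$$
*With probability at least $1-D^{-1/3}$, the following holds simultaneously for all subspaces $\hat{\mathcal A}\subseteq\mathcal S$ with $\Delta\le c\sqrt\theta$. Exactly $2K$ second-order critical points of nSPM-P satisfy*
$$F_{\hat{\mathcal A}}(x)\ge\kappa+C_1\big(\theta\eta+\sqrt{\kappa\theta}\,\Delta+\Delta^2\big).\tag{3}$$
*They are strict local maximizers and can be labeled $\pm x_1,\dots,\pm x_K$ so that*
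$$\|x_i-a_i\|^2\le\frac{2\Delta^2}{n\theta}.$$
*If $\Delta=0$, they are the points $\pm a_i$.*

**Remark 7 (Comparison with a random start).** Since $\eta\le\kappa$, the level in (3) is always $O(\kappa+\Delta^2)$. If $K/(D^{n-1}L)\to\infty$ and $M/D\to\infty$, then $\eta=o(\kappa)$, so the noiseless level is $\kappa+o(\kappa\theta)$. By Theorem 4, the average of $F_{\mathcal A}$ over the sphere is also $\kappa+o(\kappa\theta)$, because $h(x,x)$ has average zero. In this range, the factor $\log^nK$ between the level and a random start, discussed in [1, Rem. 17], becomes $1+o(1)$.

### 4.3 Sharpness

**Proposition 8.**

1. *(Rank.) If $N-D+2\le K\le N$, then almost surely $a_1$ is a non-isolated global maximizer of SPM-P.*
2. *(Error and admissible noise.) In the setting of Theorem 6, and with the same probability, every unit vector $y$ is a global maximizer of nSPM-P for some $K$-dimensional $\hat{\mathcal A}$ with $\Delta\le C\sqrt\theta\,\|y-a_1\|$.*
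3. *(Level.) Let $D\to\infty$ with $\kappa\to\kappa_0\in(0,1)$, and fix $0<\Delta\le\frac12\sqrt{1-\kappa_0}$. With probability tending to one, some $K$-dimensional $\hat{\mathcal A}$ at distance $\Delta$ from $\mathcal A$ has a local maximizer $x$ with*
$$\max_i|\langle a_i,x\rangle|\le\tfrac12\quad\text{and}\quad F_{\hat{\mathcal A}}(x)\ge\kappa+\tfrac12\sqrt{\kappa\theta}\,\Delta+\Delta^2.$$

Part 2 shows that the error $\Delta/\sqrt\theta$ and the noise tolerance $\sqrt\theta$ have the right order. Part 3 shows that arbitrarily small fixed noise can create a spurious maximizer above the level $\kappa$.

## 5 Conclusion

For random components, the upper part of the SPM landscape has no spurious second-order critical points until the codimension of $\mathcal A$ falls to order $D$. At that scale the subspace itself stops determining the components.

Three questions are not settled here:

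- Does the noiseless objective have spurious local maximizers below the level (3)? Theorem 6 is not a guarantee from a random start, and we do not claim that the term $\theta\eta$ is optimal.
- What is the smallest admissible $C_0$?
- Does the guarantee persist under deflation, where the remaining components are selected adaptively?

---

# Supplementary material

**Organization.**

- Section A: Overview of main proofs
- Section B: Setup and standard facts
- Section C: Preparatory results on random ensembles
- Section D: Technical tools
- Section E: Proofs of Lemma 1 and Theorem 3
- Section F: Proof of Theorem 4
- Section G: Proofs of Proposition 5 and Theorem 6
- Section H: Proof of Proposition 8

## A Overview of main proofs

Theorem 3 follows the plan of [1]. A weighted sum of second-order conditions produces one large correlation, and concavity on caps then identifies the critical point. The split into large and small correlations also appears in [1, 3]. We first subtract $\kappa\,\mathrm{Id}$ from the projector, which does not move critical points. The small correlations then enter only through their fluctuations.

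For Theorem 4, we whiten the tensors $a_j^n$ and reveal them one at a time. Sequential rank-one updates are a familiar device in random matrix theory; see [10]. The rescaled projector onto the orthogonal complement is nearly a martingale. We control it in three passes:

1. A one-sided inequality bounds its quadratic form on all whitened rank-one tensors.
2. With one argument fixed, its bilinear form stays uniformly close to the initial value.
3. Taking the next sample as the fixed argument identifies each increment up to a small uniform error. These errors add up as another martingale.

Finally we undo the whitening. This proof does not use the smallest eigenvalue of the Grammian.

## B Setup and standard facts

An estimate holds *with high probability* (w.h.p.) if, for every fixed $q$, it holds with probability at least $1-D^{-q}$ for large $D$. The constants may depend on $q$. Such estimates survive union bounds over polynomially many events. For functions on the sphere, $L^r$ norms refer to the uniform probability measure.

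**F1 (Bernstein's inequality for polynomials).** A polynomial $p$ of degree at most $d$ restricts to a trigonometric polynomial on each great circle. Hence $\|\nabla_{\mathbb S}p\|\le d\|p\|_\infty$ and $\|\nabla^2_{\mathbb S}p\|\le d^2\|p\|_\infty$. The Lipschitz bound extends to vector-valued $p$ by taking inner products. Fix a net $\mathcal N$ of the sphere with geodesic mesh $1/(4n)$ and $|\mathcal N|\le e^{CD}$. Then $\sup\|p\|\le\frac43\max_{\mathcal N}\|p\|$ whenever $\deg p\le n$.

**F2 (Hypercontractivity [11]).** If $\deg p\le n$ and $r\ge2$, then $\|p\|_{L^r}\le r^{n/2}\|p\|_{L^2}$. Hence $|p(a)|\le C\log^{n/2}(D)\|p\|_{L^2}$ w.h.p.

**F3 (Logarithmic Sobolev moments [12, 13]).** For Lipschitz $g$ and $r\ge2$,
$$\|g-\mathbb Eg\|_{L^r}\le C\sqrt{r/D}\,\|\nabla_{\mathbb S}g\|_{L^r}.$$
In particular, a $1$-Lipschitz function is within $C\sqrt{\log D/D}$ of its mean w.h.p.

**F4 (Matrix Chernoff [14, Thm. 1.1]).** Let $\Phi$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, with $\mathbb E\Phi=\kappa\,\mathrm{Id}$. Then $\mathbb P(\lambda_{\min}(\Phi)\le\kappa/2)\le de^{-\kappa/(8b)}$. Also $\mathbb P(\|\Phi\|\ge t)\le d2^{-t/b}$ for $t\ge6\kappa$.

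**F5 ([15, Thm. 5.62]).** Let $v_1,\dots,v_K\in\mathbb R^N$, $K\le N$, be independent unit vectors with $\mathbb Ev_jv_j^\top=\mathrm{Id}/N$. Their Grammian $G$ satisfies
$$\mathbb E\|G-\mathrm{Id}\|\le C\Big(\log K\cdot\mathbb E\max_j\sum_{k\ne j}\langle v_j,v_k\rangle^2\Big)^{1/2}.$$

**F6 ([15, Cor. 5.35]).** A standard Gaussian $D\times k$ matrix has norm at most $\sqrt D+\sqrt k+t$ with probability at least $1-2e^{-t^2/2}$.

We call the hypotheses $\kappa\ge L/D$ and $M\ge CD$ the *high-rank regime*. In this regime $D/M\le4\kappa$, as one sees by treating $\kappa\ge\frac12$ and $\kappa<\frac12$ separately. With $\omega=\sqrt{\kappa D/M}$, it follows that
$$D/M\le2\omega,\qquad \sqrt{L/M}\le\omega,\qquad \omega+\sqrt{\kappa L/D}\le3\eta,\qquad L/D\le\eta.\tag{S.1}$$
Put $M_j=N-j$. Then
$$\sum_{j=1}^KM_j^{-1}\le C\log D,\qquad\sum_{j=1}^KM_j^{-2}\le2\Big(\frac1M-\frac1N\Big)=\frac{2\kappa}M.\tag{S.2}$$
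We write $\mathbb E_j$ and $\mathbb P_j$ for conditioning on $a_1,\dots,a_j$.

## C Preparatory results on random ensembles

### C.1 Whitening

Let $\Sigma=\mathbb E[a^n(a^n)^\top]$, an operator on $\mathcal S$. Put
$$\Gamma=(N\Sigma)^{-1/2},\qquad\phi(x)=\Gamma x^n,\qquad\rho=\prod_{i=0}^{n-1}\frac{D+i}{D+2i}=1-O(1/D).$$
Thus $\mathbb E\,\phi(a)\phi(a)^\top=\mathrm{Id}/N$. Let $\Pi$ project onto the orthogonal complement of the traceless tensors. Its rank is $N'=\binom{D+n-3}{n-2}\le n^2N/D^2$.

**Lemma S.1.** *We have $\rho\Gamma^2=\mathrm{Id}-H$ with $0\preceq H\preceq\Pi$. For unit $x,y$,*
$$\|\phi(x)\|=1,\qquad\|\Pi\phi(x)\|^2=N'/N,\qquad|\langle\phi(x),\phi(y)\rangle-\langle x,y\rangle^n|\le C/D.$$

*Proof.* Let $g$ be a standard Gaussian vector. The degree-$n$ Hermite component of $\langle T,g^n\rangle$ has second moment $n!\|T\|^2$. The lower components vanish when $T$ is traceless. Since $\mathbb E\|g\|^{2n}=\prod_{i<n}(D+2i)$, the operator $N\Sigma-\rho\,\mathrm{Id}$ is positive semidefinite and vanishes on traceless tensors. This proves the first claim.

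Rotations commute with $\Gamma$ and $\Pi$. So $\|\phi(x)\|^2$ and $\|\Pi\phi(x)\|^2$ are constant, and equal their means. Consequently $\langle x^n,Hx^n\rangle=1-\rho$. Cauchy–Schwarz gives
$$|\langle x,y\rangle^n-\rho\langle\phi(x),\phi(y)\rangle|=|\langle x^n,Hy^n\rangle|\le1-\rho,$$
which implies the last claim. ∎

### C.2 Large and small correlation coefficients

In this subsection, constants may depend on $\delta\in(0,1)$. Put $\tau=C\sqrt{\log D/D}$ with $C$ sufficiently large.

**Lemma S.2.** *Let $K\le N$. W.h.p., $|\langle a_i,a_j\rangle|\le\tau$ for all $i\neq j$, and the following holds. For every unit $x$ and $i_0\in[K]$ there is $I\ni i_0$ with $|I|\le D$ and $\|A_I\|^2\le1+\delta/2$, such that*
$$\max_{j\notin I}|\langle a_j,y\rangle|\le\tau\quad\text{and}\quad\sum_{j\notin I}\langle a_j,y\rangle^{2n}\le C\kappa\qquad\text{for all }y\in\mathcal C(x,I).\tag{S.3}$$

*Proof.* The first claim follows from F3. The function $\psi(k)=k\log(eK/k)$ increases on $[1,K]$, and $\binom Kk\le e^{\psi(k)}$. Write $a_j=g_j/\|g_j\|$ with $g_j$ Gaussian. W.h.p., $\min_j\|g_j\|\ge\sqrt D-C\sqrt{\log D}$. By F6 and a union bound, w.h.p.
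$$\|A_J\|\le1+C\sqrt{(\psi(|J|)+\log D)/D}\qquad\text{for all nonempty }J\subseteq[K].\tag{S.4}$$

Let $s$ be the largest integer in $[K]$ with $\psi(s)\le c_\delta D$. Let $I$ consist of $i_0$ and the $s$ indices with largest $|\langle a_j,x\rangle|$. Then $|I|\le\psi(|I|)\le c_\delta D+\log(eK)$. For small $c_\delta$, this gives the bounds on $|I|$ and $\|A_I\|$.

By convexity, it suffices to check (S.3) for $y=x$ and for $y=a_i$, $i\in I$. Let $\zeta_{(k)}$ be the $k$-th largest of the $|\langle a_j,x\rangle|$. For $k>s$, (S.4) gives $k\zeta_{(k)}^2\le C\psi(k)/D$, so $\zeta_{(k)}^2\le C\log(eK/k)/D$. Since $\sum_{k\le K}\log^n(eK/k)\le CK$, both bounds hold for $x$.

For $a_i$ there is nothing to prove if $s=K$. Otherwise $K=\psi(K)>c_\delta D$. Given $a_i$, the variables $D^n\langle a_i,a_j\rangle^{2n}$, $j\ne i$, are independent. Each of their moments is bounded, by F3. By the Marcinkiewicz–Zygmund inequality, their sum exceeds its mean by $K$ with probability at most $C_rK^{-r/2}$, for every $r\ge2$. So w.h.p. the sum is at most $CK$ for all $i$. ∎

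**Lemma S.3.** *In the high-rank regime, w.h.p.*
$$|h(y,z)-\langle(y^n)_I,(z^n)_I\rangle|\le C\eta$$
*for all $y,z$ in the unit ball and all $I$ with $|I|\le D$ such that $|\langle a_j,y\rangle|,|\langle a_j,z\rangle|\le\tau$ for $j\notin I$.*

*Proof.* Define $\tilde h$ as $h$, with every inner product clipped to $[-\tau,\tau]$. Its summands are bounded by $2\tau^{2n}$ and have variance at most $CD^{-2n}$. Also $\tilde h$ is $CK$-Lipschitz. Apply Bernstein's concentration inequality on an $N^{-2}$-net of pairs, of cardinality $e^{CD\log D}$. By (S.1), w.h.p.
$$\sup|\tilde h|\le C\Big(\frac{\sqrt{KD\log D}}{D^n}+\tau^{2n}D\log D+\frac1N\Big)\le C\eta.$$
If the constant in $\tau$ is large, the total centering terms of $h$ and $\tilde h$ differ by at most $1/D$. Clipping affects no index outside $I$. The clipped products in $I$ total at most $D\tau^{2n}\le C\eta$ in absolute value. ∎

## D Technical tools

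The first tool is a form of second-order concentration, an idea from [9].

**Lemma S.4 (Tool 1).** *If $\deg p\le n$ and $r\ge2$, then*
$$\|p\|_{L^r}\le C\Big(\sqrt r\,\|p\|_{L^2}+\frac rD\|p\|_\infty\Big).$$

*Proof.* Expansion in spherical harmonics gives $\mathbb E\|\nabla_{\mathbb S}p\|^2\le n(n+D-2)\|p\|_{L^2}^2$. By F1, the function $\|\nabla_{\mathbb S}p\|$ is $n^2\|p\|_\infty$-Lipschitz. So F3 gives
$$\|\nabla_{\mathbb S}p\|_{L^r}\le C\sqrt D\,\|p\|_{L^2}+C\sqrt{r/D}\,\|p\|_\infty.$$
Now apply F3 to $p$. ∎

The second tool controls a martingale of products when one factor is uniformly small.

**Proposition S.5 (Tool 2).** *Assume the high-rank regime. For $j\in[K]$, let $U_j(x,a)$ and $W_j(x,a)$ be polynomials of degree at most $n$ in each argument, with coefficients determined by $a_1,\dots,a_{j-1}$. For every unit $x$, suppose that $U_j(x,\cdot)$ and $W_j(x,\cdot)$ have supremum norm at most $C$ and $L^2$ norm at most $CM_j^{-1/2}$. Suppose also that $\max_j\sup_x|U_j(x,a_j)|\le Cb$ w.h.p., where $b$ is deterministic. Then w.h.p.*
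$$\max_{k\le K}\ \sup_{x,y\in\mathbb S^{D-1}}\Big|\sum_{j\le k}\big(U_j(x,a_j)W_j(y,a_j)-\mathbb E_{j-1}[U_j(x,a_j)W_j(y,a_j)]\big)\Big|\le C(\omega+b).$$

*Proof.* Let $\mathcal G_j$ be the event $\sup_x|U_j(x,a_j)|\le Cb$. Given $q$, choose the constant so that $\mathbb P(\mathcal G_j^c)\le N^{-3}D^{-q}$. By Markov's inequality, with probability at least $1-2D^{-q}$, every $\mathcal G_j$ occurs and every $\mathbb P_{j-1}(\mathcal G_j^c)$ is at most $N^{-2}$. On this event, replacing $U_j$ by $\tilde U_j=U_j\mathbf 1_{\mathcal G_j}$ changes the sum by at most $C/N\le C\omega$.

Fix $x,y$, and take norms conditionally on $a_1,\dots,a_{j-1}$. Lemma S.4 and $\min(b,r/D)\le\sqrt{br/D}$ give
$$\|\tilde U_j\|_{L^r}\le C\min\Big\{b,\ \sqrt r\big(M^{-1/2}+\sqrt{b/D}\big)\Big\},\qquad\|W_j\|_{L^r}\le C\big(\sqrt{r/M}+r/D\big).$$
Apply Hölder's inequality, pairing $r/D$ with the bound $b$ and $\sqrt{r/M}$ with the other bound. This yields
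$$\|\tilde U_jW_j\|_{L^r}\le Cr\Lambda,\qquad\Lambda:=1/M+b/D.$$
By F2, we also have $\|\tilde U_jW_j\|_{L^4}\le C/M_j$. Let $X_j=\tilde U_jW_j-\mathbb E_{j-1}[\tilde U_jW_j]$. For $|\lambda|\le c/\Lambda$, the moment bounds give $\mathbb E_{j-1}e^{2|\lambda X_j|}\le4$. By Cauchy–Schwarz,
$$\mathbb E_{j-1}e^{\lambda X_j}\le1+\tfrac12\lambda^2\,\mathbb E_{j-1}\big[X_j^2e^{|\lambda X_j|}\big]\le\exp(C\lambda^2/M_j^2).$$
Chernoff's method and (S.2) show that $|\sum_{j\le k}X_j|\le C(\sqrt{t\kappa/M}+t\Lambda)$ with probability at least $1-2e^{-t}$.

Take $t=CD$ and a union bound over $k\le K$ and $x,y\in\mathcal N$. By (S.1), the resulting bound is $C(\omega+b)$. The truncation does not depend on $x,y$, so the truncated sum is a polynomial of degree at most $n$ in each. F1 extends the bound to the sphere. ∎

## E Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Put $E=\hat P-P$. Direct expansion gives $PEP=-PE^2P$ and $QEQ=QE^2Q$. So the diagonal blocks of $E$ have norm at most $\Delta^2$, and the off-diagonal blocks have norm at most $\Delta$. Expand $T,T'$ in these blocks and apply Cauchy–Schwarz. ∎

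For Theorem 3, put
$$\beta(T,T')=\frac{\langle T,\hat PT'\rangle-\kappa\langle T,T'\rangle}{\theta},\qquad f(x)=\beta(x^n,x^n),\qquad\mu=\varepsilon+\sqrt{\kappa/\theta}\,\Delta+\Delta^2/\theta.$$
On the sphere, $F_{\hat{\mathcal A}}=\kappa+\theta f$, so it suffices to study $f$. Below, $C$ does not depend on $\delta$, while $C_\delta$ may. We first choose $\delta=\delta_0$ small in terms of $n$. We then choose the constant $c$ in the theorem so that each term $C_\delta\mu$ is as small as needed.

### E.1 The basic estimate

Let $x,I,B$ be as in Definition 2. Call a tensor *admissible* if it is a linear combination of products $y_1\cdots y_n$, with all $y_k\in4\mathcal C(x,I)$ and with coefficients of total absolute value at most $2$.

**Lemma S.6.** *For admissible $T,T'$,*
$$|\beta(T,T')-\langle T_I,T'_I\rangle|\le\delta\big(\|T_I\|^2+\|T'_I\|^2\big)+C_\delta\mu.$$

*Proof.* For independent random signs $s_k$, polarization gives
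$$y_1\cdots y_n=\frac{n^n}{n!}\,\mathbb E\Big[s_1\cdots s_n\Big(\frac1n\sum_ks_ky_k\Big)^n\Big].$$
Since $\mathcal C(x,I)$ is convex and symmetric, B2 implies
$$|\langle T,PT'\rangle-\kappa\langle T,T'\rangle-\theta\langle T_I,BT'_I\rangle|\le C\theta\varepsilon.$$
Take $T'=T$, and use $\|T\|\le C$ and $0\preceq B\preceq2\,\mathrm{Id}$. We obtain
$$\|QT\|\le C\sqrt\theta,\qquad\|PT\|\le C\big(\sqrt\kappa+\sqrt\theta\,\|T_I\|+\sqrt{\theta\varepsilon}\big).$$
The same bounds hold for $T'$. Lemma 1 and the AM–GM inequality now give
$$\theta^{-1}|\langle T,(\hat P-P)T'\rangle|\le\tfrac\delta2\big(\|T_I\|^2+\|T'_I\|^2\big)+C_\delta\mu.$$
Replacing $B$ by $\mathrm{Id}$ costs at most another $\frac\delta2(\|T_I\|^2+\|T'_I\|^2)$. ∎

Lemma S.6 gives $f\ge-C_\delta\mu$. Together with $F_{\hat{\mathcal A}}\le1$ and Lemma 1, this shows
$$|f|\le1\ \text{ on the sphere},\qquad f(a_i)\ge1-\Delta^2/\theta.\tag{S.5}$$

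### E.2 Lower bound on the largest correlation

**Proposition S.7.** *Let $x$ be second-order critical. Then either $f(x)\le C_\delta\mu$, or $1-\langle a_i,x\rangle^2\le C\sqrt\delta+C_\delta\mu$ for some $i$.*

*Proof.* Take $I$ from Definition 2, with any $i_0$. All indices below range over $I$. Put $\zeta_i=\langle a_i,x\rangle$ and $\sigma=\sum_i\zeta_i^{2n}$. By B1 and Lemma S.6,
$$\sum_i\zeta_i^2\le1+\delta,\qquad\sum_{j\ne i}\langle a_i,a_j\rangle^2\le\delta,\qquad f(x)\le(1+2\delta)\sigma+C_\delta\mu.\tag{S.6}$$

*Case 1: $\max_i\zeta_i^2<3/5$.* Put $z_i=(a_i-\zeta_ix)/\sqrt{1-\zeta_i^2}$. These unit vectors are orthogonal to $x$, lie in $4\mathcal C(x,I)$, and satisfy $\langle a_i,z_i\rangle^2\ge2/5$. Sum the second-order conditions from (2) with weights $\zeta_i^2$. With the admissible tensor $T=\sum_i\zeta_i^2x^{n-2}z_i^2$, we get
$$n\sum_i\zeta_i^2\beta(x^{n-1}z_i,x^{n-1}z_i)+(n-1)\beta(x^n,T)\le f(x)\sum_i\zeta_i^2.\tag{S.7}$$
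Since $\|(x^{n-1}z_i)_I\|^2\ge\frac25\zeta_i^{2n-2}$, the first sum is at least $\frac25(1-2\delta)\sigma-C_\delta\mu$.

The entries of $T_I$ are $\zeta_j^{n-2}m_j$, where $m_j=\sum_i\zeta_i^2\langle a_j,z_i\rangle^2$. They satisfy
$$\tfrac25\zeta_j^2\le m_j\le5\sum_i\langle a_i,a_j\rangle^2\zeta_i^2+10\zeta_j^2.$$
The symmetric matrix $(\langle a_i,a_j\rangle^2)_{i,j\in I}$ has row sums at most $2$, so its norm on $\ell_n$ is at most $2$. Hence $\|m\|_{\ell_n}\le20\sigma^{1/n}$, and Hölder's inequality gives $\|T_I\|^2\le400\sigma$. Also $\langle(x^n)_I,T_I\rangle\ge\frac25\sigma$. By Lemma S.6,
$$\beta(x^n,T)\ge(\tfrac25-401\delta)\sigma-C_\delta\mu.$$
Substituting into (S.7) and using (S.6) yields
$$\big(\tfrac25(2n-1)-1-C\delta\big)\sigma\le C_\delta\mu.$$
The coefficient is at least $1/10$ for small $\delta$. Thus $f(x)\le C_\delta\mu$.

*Case 2: $\zeta_i^2\ge3/5$ for some $i$.* Since $f$ is even, we may assume $t:=\zeta_i>0$. Put $\nu=1-t^2\le2/5$ and $z=a_i-tx$, which is orthogonal to $x$. By (S.6), $\sum_{j\ne i}\zeta_j^2\le\nu+\delta\le1$. Therefore
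$$\begin{aligned}\langle(x^n)_I,(x^{n-1}z)_I\rangle&=t^{2n-1}\nu+\sum_{j\ne i}\zeta_j^{2n-1}\langle a_j,a_i\rangle-t\sum_{j\ne i}\zeta_j^{2n}\\&\ge t\nu\,(t^{2n-2}-\nu^{n-1})-C\sqrt\delta\ \ge\ \nu/C-C\sqrt\delta.\end{aligned}$$
Both vectors on the left have squared norm at most $2$. By (1), $\beta(x^n,x^{n-1}z)=0$. Lemma S.6 gives $\nu\le C\sqrt\delta+C_\delta\mu$. ∎

### E.3 Concavity

**Proposition S.8.** *There is $r\in(0,\frac12]$, depending only on $n$, such that $\nabla^2_{\mathbb S}f\preceq-n\,\mathrm{Id}$ within geodesic distance $r$ of each $\pm a_i$.*

*Proof.* Let $z\perp a_i$ be a unit vector. Take $I$ from Definition 2 for the point $z$ and the index $i$. Then
$$\|(a_i^{n-1}z)_I\|^2=\langle(a_i^n)_I,(a_i^{n-2}z^2)_I\rangle=\sum_{j\in I\setminus\{i\}}\langle a_j,a_i\rangle^{2n-2}\langle a_j,z\rangle^2\le\delta.$$
All three vectors have squared norm at most $2$. By (2), Lemma S.6 and (S.5),
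$$\tfrac1{2n}z^\top\nabla^2_{\mathbb S}f(a_i)z\le-1+C\delta+C_\delta\mu\le-\tfrac34.$$
Since $|f|\le1$, polarization bounds the symmetric $2n$-linear form of $f$ by $C$. So $z^\top\nabla^2_{\mathbb S}f(x)z$ is $C$-Lipschitz in the orthonormal pair $(x,z)$. If $x$ is within distance $r$ of $a_i$, a rotation through an angle at most $r$ carries $(x,z)$ to an orthonormal pair $(a_i,z')$. Choosing $r$ small proves the claim. ∎

### E.4 Completing the proof of Theorem 3

The $2K$ closed caps of radius $r$ are disjoint, because their centers are at least $\pi/3$ apart. Each is geodesically convex. By Proposition S.8, each contains at most one critical point.

Let $x_i$ maximize $f$ on the cap around $a_i$, and let $d$ be its geodesic distance from $a_i$. Strong concavity and (S.5) give
$$1-\Delta^2/\theta\le f(a_i)\le f(x_i)-\tfrac n2d^2\le1-\tfrac n2d^2.$$
Thus $\|x_i-a_i\|^2\le d^2\le2\Delta^2/(n\theta)<r^2$. So $x_i$ is interior and is a strict local maximizer, as is $-x_i$.

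Choose $C'$ larger than the constant in the first alternative of Proposition S.7. Every second-order critical point with $f\ge C'\mu$ then satisfies the second alternative. For small $\delta$ and $\mu$ it lies in one of the caps, so it is one of the $\pm x_i$. Conversely, $f(\pm x_i)\ge1-\mu\ge C'\mu$ for small $\mu$. ∎

## F Proof of Theorem 4

We assume the high-rank regime throughout this section.

### F.1 The projector process

A nonzero form vanishes only on a null set of the sphere. Hence $\phi(a_1),\dots,\phi(a_K)$ are almost surely linearly independent. Let $\tilde Q_j$ project onto the orthogonal complement of the first $j$ of them. Put
$$R_j=\frac N{M_j}\tilde Q_j,\qquad d_j=\langle\phi(a_j),R_{j-1}\phi(a_j)\rangle,\qquad w_j=\sqrt{\frac{M_{j-1}}{M_j}}\,R_{j-1}\phi(a_j).$$
One Gram–Schmidt step and $\mathbb E\,\phi(a)\phi(a)^\top=\mathrm{Id}/N$ give
$$R_j=R_{j-1}+\frac{R_{j-1}}{M_j}-\frac{w_jw_j^\top}{d_j},\qquad\mathbb E_{j-1}w_jw_j^\top=\frac{R_{j-1}}{M_j},\qquad\mathbb E_{j-1}d_j=1.\tag{S.8}$$
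The $w_j$ are mutually orthogonal, and $\|w_j\|^2=Nd_j/M_j\le d_j/\theta$. Summing (S.8) gives
$$R_k=\mathrm{Id}-Y_k+Z_k,\qquad Y_k=\sum_{j\le k}\big(w_jw_j^\top-\mathbb E_{j-1}w_jw_j^\top\big),\qquad Z_k=\sum_{j\le k}\frac{d_j-1}{d_j}w_jw_j^\top.\tag{S.9}$$

### F.2 An a priori bound

Fix a deterministic unit tensor $u\in\mathcal S$. All probability bounds below are uniform in $u$. Put $\mathcal V=\{u\}\cup\phi(\mathbb S^{D-1})$. Let $\Omega_j$ be the event that $\langle v,R_jv\rangle\le4$ for all $v\in\mathcal V$.

**Lemma S.9.** *W.h.p., all of $\Omega_0,\dots,\Omega_K$ occur, and for all $v,v'\in\mathcal V$ and $k\le K$,*
$$|\langle v,Z_kv'\rangle|\le C\eta,\qquad\|Z_kv\|^2\le\frac{C\kappa\log^2D}{\theta D}.$$

*Proof.* We first show that, w.h.p.,
$$\mathbf 1_{\Omega_{j-1}}|d_j-1|\le\alpha:=C\sqrt{\kappa\log D/D}\qquad\text{for all }j.\tag{S.10}$$
On $\Omega_{j-1}$, F1 shows that $d_j$ is an $8n$-Lipschitz function of $a_j$. So F3 proves (S.10) when $\kappa\ge\frac12$.

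For $\kappa<\frac12$, let $g(a)=\|(\mathrm{Id}-\tilde Q_{j-1})\phi(a)\|$. This function is $n$-Lipschitz, and $\|g\|_{L^2}^2=(j-1)/N\le\kappa$. By F3, $|g(a_j)-\|g\|_{L^2}|\le C\sqrt{\log D/D}$ w.h.p. Moreover $|d_j-1|\le2|g(a_j)^2-\|g\|_{L^2}^2|$. Since $\kappa\ge\log D/D$, (S.10) follows.

Next, for $v\in\{u\}\cup\phi(\mathcal N)$, put $X_j=\mathbf 1_{\Omega_{j-1}}\langle v,w_j\rangle^2$. By (S.8) and F2, $\mathbb E_{j-1}X_j\le4/M_j$ and $\mathbb E_{j-1}X_j^2\le C/M_j^2$. For $s\ge0$ we have $e^{-s}\le1-s+s^2/2$. Hence
$$\mathbb E_{j-1}\exp\big(\lambda(\mathbb E_{j-1}X_j-X_j)\big)\le\exp(C\lambda^2/M_j^2)\qquad\text{for all }\lambda\ge0.$$
By (S.2), outside an event of probability $K(1+|\mathcal N|)e^{-cM}$,
$$\sum_{j\le k}(\mathbb E_{j-1}X_j-X_j)\le\tfrac12\qquad\text{for all }k\text{ and all such }v.\tag{S.11}$$
This probability is at most $e^{-D}$ when $M\ge CD$ with $C$ large.

Assume (S.10) and (S.11), and argue by induction. The event $\Omega_0$ is certain. If $\Omega_0,\dots,\Omega_{k-1}$ occur, then $1/d_j\ge1-\alpha$ for $j\le k$. For $v\in\{u\}\cup\phi(\mathcal N)$, (S.8) gives
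$$\langle v,R_kv\rangle\le1+\sum_{j\le k}\mathbb E_{j-1}X_j-(1-\alpha)\sum_{j\le k}X_j\le\tfrac32+C\alpha\log D\le2.$$
Applying F1 to $x\mapsto R_k^{1/2}\phi(x)$ gives $\Omega_k$.

Finally, (S.8) and $R_K\succeq0$ imply $\sum_{j\le K}\langle v,w_j\rangle^2/d_j\le C\log D$ for all $v\in\mathcal V$. Cauchy–Schwarz and (S.1) give $|\langle v,Z_kv'\rangle|\le C\alpha\log D\le C\eta$. By orthogonality of the $w_j$,
$$\|Z_kv\|^2=\sum_{j\le k}\frac{(d_j-1)^2}{d_j^2}\langle v,w_j\rangle^2\|w_j\|^2\le\frac{C\alpha^2\log D}{\theta}.\qquad∎$$

### F.3 One fixed argument

**Lemma S.10.** *For each deterministic unit tensor $u$, w.h.p.*
$$\max_k\sup_y|\langle u,Y_k\phi(y)\rangle|\le C\omega,\qquad\max_k\sup_y|\langle u,(R_k-\mathrm{Id})\phi(y)\rangle|\le C\eta.$$

*Proof.* Regard $U_j=\mathbf 1_{\Omega_{j-1}}\langle u,w_j\rangle$ and $W_j(y)=\mathbf 1_{\Omega_{j-1}}\langle\phi(y),w_j\rangle$ as polynomials in $a_j$. Cauchy–Schwarz for $R_{j-1}$ bounds their supremum norms by $4\sqrt2$. By (S.8), their $L^2$ norms are at most $2M_j^{-1/2}$. By F2 and (S.1), $\max_j|U_j|\le C\omega$ w.h.p.

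Apply Proposition S.5 with $b=\omega$, and remove the indicators by Lemma S.9. This proves the first bound. The second follows from (S.9) and Lemma S.9. ∎

### F.4 Two free arguments

**Lemma S.11.** *W.h.p., uniformly over unit $x,y$,*
$$\langle\phi(x),R_K\phi(y)\rangle=\langle x,y\rangle^n-h(x,y)+O(\eta).$$

*Proof.* The vector $a_j$ is independent of $R_{j-1}$. By Fubini's theorem, the second bound of Lemma S.10 at time $k=j-1$ also holds w.h.p. for $u=\phi(a_j)$. Define
$$E_j(x)=\langle\phi(x),w_j\rangle-\langle x,a_j\rangle^n.$$
Using Lemma S.1 and $M_{j-1}/M_j=1+O(1/D)$, we conclude that $\max_j\sup_x|E_j(x)|\le C\eta$ w.h.p.

Now write
$$\langle\phi(x),w_j\rangle\langle\phi(y),w_j\rangle-\langle x,a_j\rangle^n\langle y,a_j\rangle^n=E_j(x)\langle\phi(y),w_j\rangle+E_j(y)\langle x,a_j\rangle^n.$$
Multiply each factor on the right by $\mathbf 1_{\Omega_{j-1}}$, defined with any deterministic $u$. The factors then satisfy the norm hypotheses of Proposition S.5, because $\|\langle x,\cdot\rangle^n\|_{L^2}\le CD^{-n/2}\le CM_j^{-1/2}$.

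Apply that proposition to each product with $b=\eta$, and remove the indicators. We obtain $\langle\phi(x),Y_K\phi(y)\rangle=h(x,y)+O(\eta)$. The claim follows from (S.9) and Lemmas S.1 and S.9. ∎

### F.5 Completing the proof

It remains to undo the whitening. Put $\tilde Q=\tilde Q_K=\theta R_K$ and $\tilde H=\tilde QH\tilde Q$. We need two estimates.

First, let $\Phi=\sum_j\phi(a_j)\phi(a_j)^\top$. By F4 with $b=1$, we have $\|\Phi\|\le C\log D$ w.h.p. By F4 on the range of $\Pi$, with $b=N'/N\le C/D^2$, we have $\Pi\Phi\Pi\succeq\frac\kappa2\Pi$ w.h.p. Since $\mathrm{Id}-\tilde Q\succeq\Phi/\|\Phi\|$,
$$\|\tilde H\|\le\|\tilde Q\Pi\tilde Q\|=\|\Pi\tilde Q\Pi\|\le1-\frac{c\kappa}{\log D}.\tag{S.12}$$

Second, apply the first bound of Lemma S.10 to each vector of a fixed orthonormal basis of the range of $\Pi$. With (S.9) and Lemmas S.1 and S.9, this gives w.h.p.
$$\sup_x\|\Pi\tilde Q\phi(x)\|^2\le C\theta^2\Big(\frac{N'}N+N'\omega^2+\frac{\kappa\log^2D}{\theta D}\Big)\le\frac{C\theta\kappa\log^2D}{D}.\tag{S.13}$$
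Here we used $\theta N'\omega^2=\kappa DN'/N\le C\kappa/D$ and $\kappa\ge1/D$.

The space $\mathcal A^\perp$ is the image under $\Gamma$ of the range of $\tilde Q$. Since $\rho\tilde Q\Gamma^2\tilde Q=\tilde Q-\tilde H$, its projector is
$$Q=\Gamma\tilde Q(\tilde Q\Gamma^2\tilde Q)^\dagger\tilde Q\Gamma=\rho\,\Gamma\tilde Q(\mathrm{Id}-\tilde H)^{-1}\tilde Q\Gamma.$$
Moreover,
$$0\preceq(\mathrm{Id}-\tilde H)^{-1}-\mathrm{Id}\preceq\frac{\tilde Q\Pi\tilde Q}{1-\|\tilde H\|}.$$
By Cauchy–Schwarz, (S.12) and (S.13),
$$\big|\langle x^n,Qy^n\rangle-\rho\theta\langle\phi(x),R_K\phi(y)\rangle\big|\le\frac{C\theta\log^3D}{D}\le C\theta\eta.$$
On $\Omega_K$, replacing $\rho$ by $1$ costs $O(\theta/D)$. Lemma S.11 and $P=\mathrm{Id}-Q$ finish the proof. ∎

## G Proofs of Proposition 5 and Theorem 6

*Proof of Proposition 5.* Work on the event of Lemma S.2, and use the sets $I$ that it provides. The bound on pairwise correlations holds for large $D$.

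If $\kappa\ge L/D$, take $B=\mathrm{Id}$. Theorem 4 extends to the unit ball by homogeneity. Together with Lemma S.3, it gives B2.

Suppose that $\kappa<L/D$. Then $\eta=\kappa$ and $\theta\ge\frac12$. By F2, $\mathbb E\max_{j\ne k}\langle\phi(a_j),\phi(a_k)\rangle^2\le C\log^n(D)/N$. By F5, the Grammian $\tilde G$ of the $\phi(a_j)$ therefore satisfies
$$\mathbb E\|\tilde G-\mathrm{Id}\|\le C\sqrt{\kappa L}\le CL/\sqrt D.$$
By Lemma S.1, the Grammian $G$ of the $a_j^n$ satisfies $G\succeq\rho\tilde G$. Markov's inequality gives $G\succeq\frac12\mathrm{Id}$ with probability at least $1-CL/\sqrt D$.

Take $B=(G_{II})^{-1}$. The absolute row sums of $G_{II}-\mathrm{Id}$ are at most $\|A_I\|^2-1\le\delta/2$. So $B-\mathrm{Id}$ has norm at most $\delta$ on both $\ell_1$ and $\ell_2$, and B1 holds.

Let $P_I$ project onto $\operatorname{Span}\{a_i^n:i\in I\}$. For $y\in\mathcal C(x,I)$, we have $P_Iy^n=\sum_{i\in I}\xi_ia_i^n$, where $\xi=B(y^n)_I$ and $\|\xi\|_{\ell_1}\le4$. The range of $P-P_I$ is spanned by the tensors $(\mathrm{Id}-P_I)a_j^n$, $j\notin I$. Their Grammian is a Schur complement of $G$, so it is also at least $\frac12\mathrm{Id}$. By (S.3) and the triangle inequality,
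$$\|(P-P_I)y^n\|^2\le2\sum_{j\notin I}\Big(\langle a_j,y\rangle^n-\sum_{i\in I}\xi_i\langle a_j,a_i\rangle^n\Big)^2\le C\kappa.$$
The expression in B2 is the bilinear form of
$$P-\kappa\,\mathrm{Id}-\theta P_I=(P-P_I)-\kappa(\mathrm{Id}-P_I).$$
It is therefore $O(\kappa)=O(\theta\eta)$. The total failure probability is at most $D^{-1/3}$ for large $D$. ∎

*Proof of Theorem 6.* Apply Proposition 5 with $\delta=\delta_0$. The components are $(\delta_0,C\eta)$-localized, and $\eta\le C_0^{-1/2}+\sqrt{L/D}$. For large $C_0$ and $D_0$, Theorem 3 applies with $\varepsilon=C\eta$. The localization event does not involve $\hat{\mathcal A}$, so the conclusion holds for all admissible subspaces at once. ∎

## H Proof of Proposition 8

*Part 1.* Almost surely, $\dim\mathcal A^\perp=M\le D-2$. The space $\{a_1^{n-1}z:z\in\mathbb R^D\}$ has dimension $D$. Adjoining $a_2^n,\dots,a_K^n$ almost surely raises the dimension at each step, until $\mathcal S$ is reached. Since $D+K-1\ge N$, it is reached.

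Applying $Q$ shows that the tensors $Q(a_1^{n-1}z)$, $z\perp a_1$, span $\mathcal A^\perp$. Hence $x\mapsto Qx^n$ is a submersion from the sphere to $\mathcal A^\perp$ at $a_1$. Its zero set near $a_1$ is a manifold of dimension $D-1-M\ge1$, on which $F_{\mathcal A}=1$.

*Part 2.* By (S.5) with $\Delta=0$, we have $\|Qx^n\|^2\le2\theta$ on the sphere. Since $Qa_1^n=0$, F1 gives $\|Qy^n\|\le C\sqrt\theta\,\|y-a_1\|$. Choose a unit tensor $U\in\mathcal A$ of which $Py^n$ is a multiple. Put $\hat{\mathcal A}=(\mathcal A\cap U^\perp)\oplus\mathbb Ry^n$. Then $F_{\hat{\mathcal A}}(y)=1$ and $\Delta=\|Qy^n\|$.

*Part 3.* Fix a unit vector $x_0$. W.h.p., $\max_j|\langle a_j,x_0\rangle|\le\tau$. For a unit vector $x$, take $I$ from Lemma S.2. Then
$$|\langle(x_0^n)_I,(x^n)_I\rangle|\le2\tau^n,\qquad\|A_I^\top x\|_{\ell_{2n}}\le(D\tau^{2n})^{1/(2n)}+2\|x-x_0\|.$$
Theorem 4 and Lemma S.3 give, uniformly in $x$,
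$$\langle x_0^n,Px^n\rangle=\kappa\langle x_0,x\rangle^n+o(1),\qquad F_{\mathcal A}(x)\le\kappa+(2\|x-x_0\|)^{2n}+o(1).$$

Let $U$ and $W$ be the normalizations of $Px_0^n$ and $Qx_0^n$. The first estimate implies
$$\langle U,x^n\rangle=\sqrt\kappa\,\langle x_0,x\rangle^n+o(1),\qquad\langle W,x^n\rangle=\sqrt\theta\,\langle x_0,x\rangle^n+o(1).$$
The subspace $\hat{\mathcal A}=(\mathcal A\cap U^\perp)\oplus\mathbb R(\sqrt{1-\Delta^2}\,U+\Delta W)$ is at distance $\Delta$ from $\mathcal A$. It satisfies
$$F_{\hat{\mathcal A}}(x)=F_{\mathcal A}(x)+\gamma\langle x_0,x\rangle^{2n}+o(1),$$
where
$$\gamma=2\Delta\sqrt{\kappa\theta(1-\Delta^2)}+(1-2\kappa)\Delta^2\ge(\sqrt3-1)\sqrt{\kappa\theta}\,\Delta+\Delta^2-o(1).$$

The value at $x_0$ is $\kappa+\gamma+o(1)$. Where $\|x-x_0\|=r$, the value is at most
$$\kappa+(2r)^{2n}+\gamma(1-r^2/2)^{2n}+o(1).$$
Since $2n>2$, this is smaller than the value at $x_0$ for a sufficiently small fixed $r\le\frac14$ and large $D$. The maximum over the cap $\|x-x_0\|\le r$ is therefore attained in its interior. That point is a local maximizer with the required value, and its correlation with each component is at most $r+\tau\le\frac12$. ∎
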